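# Nearly Tight Bounds for Detecting Clusters in Sparse Networks under Mobile Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed clustering algorithms usually assume that messages arrive as they were sent. We study graph clustering in the CONGEST model against an adversary who knows all random bits in advance and rewrites the messages on a new set of edges in every round. Each node must output a label so that, outside a small fraction of every cluster, two labels reveal whether their nodes share a cluster.

Suppose that the network has constant degree and size polynomial in $s$, and that every cluster has at most $s$ nodes and a constant spectral gap. Suppose also that in each round at most an $\varepsilon$ fraction of a cluster's edges leave it or are corrupted. We prove that $(1+\varepsilon^2s)\,s^{o(1)}$ rounds suffice whenever $\varepsilon=o(1)$, and that some such networks require $\widetilde\Omega(\varepsilon^2s)$ rounds. The main ingredient is a deterministic algorithm for *constant* corruption rates. For every fixed $\beta\in(0,1]$ it tolerates a rate proportional to $\beta$, runs in $O(s^{1+\beta})$ rounds with polynomial local computation, and needs no knowledge of the topology. It gives most nodes of every cluster an approximate list of the cluster's members.

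**Keywords:** Distributed computing · Graph clustering · Byzantine faults

## 1 Introduction

Graph clustering asks for the well-connected parts of a network. When the network is itself the computer, it is natural to let the nodes find these parts by talking to their neighbours. Sun and Zanetti [23] did so for clusters of balanced size. Manghiuc [15] removed the balance condition with an algorithm that runs one diffusion process per node, estimates cluster sizes, and has a guarantee for each individual cluster. Both algorithms assume that nothing fails. A guarantee for one cluster is most useful, however, when it depends neither on the rest of the network nor on every link behaving well. We ask what such a guarantee costs.

The input is a $d$-regular network $G=(V,E)$ on $n$ nodes. We use the synchronous CONGEST model, in which every edge carries $\Theta(\log n)$ bits in each direction per round. Each node has a *record* of $O(\log n)$ bits, consisting of a unique identifier and an optional input. Nodes know $d$, their own port numbers and a polynomial bound on $n$, but not the topology.

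In every round an adversary *corrupts* some edges and replaces the messages on them. It may choose different edges in each round. It has unlimited computing power and knows everything, including all random bits. Nodes outside the clusters under consideration may behave arbitrarily.

Every node outputs a label, and a fixed test compares two labels. The algorithm *detects* a family of disjoint clusters *with error* $\eta$ if, after discarding at most $\eta|S|$ nodes of each cluster $S$, the test accepts two remaining nodes exactly when they lie in the same cluster. In [15] the test is equality. No deterministic algorithm can achieve this against our adversary (Remark 12).

**Structure of Clusters.** Let $\mathcal L=I-A_G/d$ be the normalised Laplacian, and let $\partial S$ be the set of edges leaving $S$. We write $\lambda(S)$ for the second smallest eigenvalue of the principal submatrix $\mathcal L_S$. A set $S$ of nodes that follow the algorithm is an *$(s,\lambda,\varepsilon)$-cluster* if

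- $2\le|S|\le s$ and $\lambda(S)\ge\lambda$, and
- in every round, at most $\varepsilon d|S|$ edges incident to $S$ are corrupted or belong to $\partial S$.

Its *gap* is $\Upsilon\triangleq\lambda/\varepsilon$. Throughout, $s\le n$ and $1/n\le\lambda\le1$.

This covers the setting of [15,19,23]. There, $\rho(k)$ is the largest conductance in an optimal partition $S_1,\dots,S_k$, and the ratio $\lambda_{k+1}/\rho(k)$ is assumed large. If the ratio exceeds $4$, then $\lambda(S_i)\ge\lambda_{k+1}/2$ for all $i$.

To see this, let $f\perp\mathbf 1_{S_i}$ be a unit vector supported on $S_i$. Vectors that are constant on each part have Rayleigh quotient at most $2\rho(k)$. Together with $f$ they span a $(k+1)$-dimensional space on which the quotient is at most $2\max\{2\rho(k),f^{\top}\mathcal Lf\}$. The Courant–Fischer theorem now gives the claim.

The definition also covers Byzantine nodes. Removing them from $S$ can only increase $\lambda(S)$, by interlacing, and each of them adds at most $d$ edges to $\partial S$.

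**Our Result.** Let $\mathrm{rec}(S)$ be the set of records of the nodes in $S$, and put $\Gamma\triangleq d\,(2/\lambda)^{\log\log(4/\lambda)}$.

**Theorem 1 (Main Result).** *There are absolute constants $c,C>0$ and a deterministic algorithm that, given $s$, $\lambda$ and $\beta\in(0,1]$, has the following properties.*

1. *It finishes in $\Gamma^{O(1/\beta)}s^{1+\beta}$ rounds. Its local computation is polynomial in this number and in $\log n$.*
2. *In every $(s,\lambda,\varepsilon)$-cluster $S$ with $\Upsilon\ge C/\beta$, all but $C|S|/(\beta\Upsilon)$ nodes $u$ output a list $A_u$ with*
$$|A_u\,\triangle\,\mathrm{rec}(S)|\le C\Big(\frac1{\beta\Upsilon}+s^{-c\beta}\Big)|S|.$$

Once the relative error is at most $1/10$, the lists serve as labels under the test $|A_u\cap A_v|>\frac12\max\{|A_u|,|A_v|\}$. For larger gaps, shorter labels suffice.

**Theorem 2.** *Fix $\eta>0$ and let $n$ be large. If $\Upsilon\ge C\log n/\eta$ for a large absolute constant $C$, then a randomised algorithm that is given $s,\lambda,\varepsilon$ detects any fixed family of disjoint $(s,\lambda,\varepsilon)$-clusters with error $\eta$. It succeeds with probability at least $1-1/n$ and takes $O\big((1+s/\Upsilon^2)\lambda^{-1}\log^4n\big)$ rounds.*

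**Theorem 3.** *Let $\varepsilon\le1/10$ and $\varepsilon^2s\ge100$. Let $G$ consist of at least $s+1$ disjoint copies of a $d$-regular graph on $s$ nodes with spectral gap at least $\lambda$, and let identifiers range over $[n^3]$. Suppose that an algorithm detects the copies with error $1/10$ and probability at least $0.9$ whenever they are $(s,\lambda,\varepsilon)$-clusters. Then it takes $\Omega(\varepsilon^2s/(d\log n))$ rounds.*

**Corollary 4.** *Fix $d$, $\lambda$ and $\eta\le 1/10$, and let $n=s^{O(1)}$ and $\varepsilon=o(1)$. Then $(s,\lambda,\varepsilon)$-clusters can be detected with error $\eta$, with high probability, in $(1+\varepsilon^2s)s^{o(1)}$ rounds. On the networks of Theorem 3 this is optimal up to a factor $s^{o(1)}$.*

We comment on these results. First, Theorem 1 needs only a constant gap, whereas the fault-free algorithm of [15] assumes a gap of $\omega(k^4\log^3n)$. For $s=n$, fixed $\beta$, and polylogarithmic $d$ and $1/\lambda$, we exchange $n^{2+\beta+o(1)}$ words in total, against $\widetilde O(n^2)$ in [15].

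Secondly, take any bounded-degree expander in which a small constant fraction of the nodes is Byzantine and a further small constant fraction of the edges is corrupted in each round. In $O(n^{1+\beta})$ rounds, most nodes learn most inputs, and they learn $n$ up to a small relative error.

Finally, there are limitations. The constants are large, and we do not solve Byzantine agreement. For randomised algorithms, the lower bound uses the adversary's advance knowledge of the random bits. Both upper bounds hold against that adversary.

**Related Work.** Guarantees for each individual cluster go back to the centralised algorithms of Peng, Sun and Zanetti [19] and of Sinop [22], the latter under a constant gap. Kapralov and Kochetkova [14] give a sublinear-time same-cluster test for clusters surrounded by an arbitrary graph, and our notion of detection resembles theirs. Their graph is fixed and answers all queries consistently, while our adversary may tell each node a different story.

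Fault tolerance in bounded-degree networks was introduced by Dwork, Peleg, Pippenger and Upfal [9]. Upfal [24] tolerates linearly many faults on a known strong expander, using exponential computation. Bafna and Minzer [4] do so efficiently on a specially constructed network. On unknown expanders, Augustine, Dufoulon and Pandurangan [2] disseminate most inputs in $\widetilde O(n)$ rounds against $o(n/\log n)$ static Byzantine nodes. They conjecture that no fully distributed algorithm tolerates $\omega(n/\log n)$ of them. Theorem 1 shows that approximate dissemination has no such barrier.

Chatterjee, Pandurangan and Robinson [5] approximate $\log n$ within a constant factor against $n^{1-\Omega(1)}$ Byzantine nodes. SybilLimit [25] admits $O(\log n)$ false identities per attack edge when there are $o(n/\log n)$ such edges. Fischer and Parter [10] study mobile edge adversaries in CONGEST with correctness at every node, which bounds the number of corrupted edges by the connectivity.

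We build on several known ideas:

- full-information views [18] and iterated majority on expanders [9];
- derandomised squaring [20];
- the composition of a hypergraph with a local gadget, as in the lossless expanders of [6,11];
- local-to-global correlation of semidefinite solutions on expanders [1];
- spectral filtering [8];
- concentration of measure as a tool against randomised protocols [3].

**Notation.** Logarithms are binary, $\|\cdot\|$ is the Euclidean or spectral norm, and $J$ is the orthogonal projection onto constant vectors. For a matrix $Z$ we write $Z(U,W)=\sum_{x\in U,y\in W}Z(x,y)$. We use four published facts.

- **(T1)** [7,16] For all $M$ and $\Delta\ge3$, one can compute in time $\mathrm{poly}(M,\Delta)$ a list of $\Delta$ permutations of $[M]$ whose average permutation matrix $H$ has $\|H-J\|\le2/\sqrt\Delta$.
- **(T2)** [13] There are codes of constant rate and alphabet size, with polynomial-time encoding and decoding, that correct any $1/4$ fraction of errors.
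- **(T3)** [12] The largest eigenvalue of a symmetric matrix, or the norm of any matrix, can be minimised over a rational polytope to additive accuracy $\zeta$. The time is polynomial in the input size and $\log(1/\zeta)$.
- **(T4)** In a product of at most $s$ probability spaces, a random point is at Hamming distance at least $\Delta$ from a set $A$ with probability at most $e^{-\Delta^2/s}/\Pr[A]$. This follows by applying both tails of McDiarmid's inequality [17] to the distance.

## 2 Algorithm Description

At a constant corruption rate, almost every route of logarithmic length may be corrupted, so almost everything a node hears may be forged. We exploit the fact that each honest participant has only one true history at any time. When identical histories are merged, the true ones form an expanding layered graph inside the received data, and a semidefinite program can find it. To keep the data close to linear in size, each level must multiply the number of participants heard from by nearly the factor by which it multiplies the message length.

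The algorithm of Theorem 1 has three phases: Gathering, Detection and Cleaning. Only the first one communicates.

We choose absolute constants in the following order. Let $\alpha$ be a small positive rational, $\delta=\alpha/300$ and $\gamma=\delta/10$. Let $\kappa$ be a large integer and $C_1=100\kappa^2/\delta^2$. Let $C_0$ be large, and put $D=2^{\lceil C_0/\beta\rceil}\ge C_1^2$. The constant $C$ of Theorem 1 is chosen last.

**Gathering Phase:** Let $\Sigma$ be a finite set of words made of several registers. A *slot* is a pair $(u,w)\in V\times\Sigma$, and the slots of $u$ form its *cloud*. A *move* is a permutation of the slots composed of two kinds of steps.

- A *local step* applies one fixed permutation of $\Sigma$ in every cloud.
- A *hop* reads a register with values in $[2d]$. If the value is a port $i\le d$, the slot crosses that edge and the register is overwritten by the port of arrival. Otherwise the slot stays in place.

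If every slot holds a string of one fixed length, the network can transport all these strings along a move or its inverse. In a hop, each node sends $|\Sigma|/(2d)$ strings over each edge, ordered by their other registers and encoded together by (T2). Whatever arrives is decoded to a string of the expected length.

Let $i_0=\lceil\log(2/\lambda)\rceil$, and let $\rho_0$ be a single hop over $\Sigma_0=[2d]$. Given a move $\rho_i$ over $\Sigma_i$, take $16i_0^2$ permutations of $\Sigma_i$ from (T1), together with their inverses. Form $\Sigma_{i+1}$ by adding a register that names one of them. The move $\rho_{i+1}$ performs $\rho_i$, then applies the named permutation and replaces its name by that of its inverse, and then performs $\rho_i$ again.

A *segment* consists of $4\log D$ copies of $\rho_{i_0}$ on separate registers. From now on $\Sigma$ holds separate registers for $\kappa$ segments, and $\pi_r$ is the move that performs the first $r$ of them. Let $M=|\Sigma|$, and let $m$ be the number of hops in $\pi_\kappa$. Then
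$$M=\Gamma^{O(1/\beta)},\qquad m=O(1/(\beta\lambda)).$$

Let $\ell$ be the least integer with $(D/C_1)^\ell\ge Ms$, and put
$$h=\lceil(\ell+\log D)/\delta\rceil,\qquad L=3h+\ell.$$
Every slot $x=(u,w)$ builds a *view* $a_j(x)$ at each level $j=0,\dots,L$. This is a tree of depth $j$ whose root is labelled by $w$ and the record of $u$. All views of one level have the same shape, and every string of the right length encodes one.

**Algorithm 1.** `Gather`

1. Every slot $x$ lets $a_0(x)$ be its label.
2. For $j=1,\dots,L$:
   - Let $\Delta=\kappa$ if $j\le3h$, and $\Delta=D$ otherwise. Take permutations $g_1,\dots,g_\Delta$ of $\Sigma$ from (T1).
   - Every slot $(v,w)$ forms the bundle $\big(a_{j-1}(v,g_iw)\big)_{i\le\Delta}$.
   - For $r=1,\dots,\kappa$, transport a copy of every bundle along $\pi_r^{-1}$.
   - Every slot $x$ forms $a_j(x)$, whose children are the $\kappa\Delta$ views it received.

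**Detection Phase:** Each slot processes its final view $o$. Let $\mathcal V_j$ be the set of *distinct* level-$j$ views occurring in $o$. For a view $a$, let $p_a(b)$ be the fraction of its children equal to $b$. For an integer $q$, consider the following constraints on a symmetric matrix $X$ indexed by $\bigcup_j\mathcal V_j$:
$$X_{oo}=1,\qquad0\le X_{ab}\le X_{aa}\le1,\tag{1}$$
$$\sum_{b\in\mathcal V_j}X_{ab}\le qX_{aa}\qquad(a\in\mathcal V_j),\tag{2}$$
$$\sum_bp_a(b)X_{ab}\ge(1-\delta)X_{aa}\qquad(a\in\mathcal V_j,\ j\ge1).\tag{3}$$
Put $\zeta=\delta2^{-L}/D$. If there is a positive semidefinite solution, then (T3) finds a solution with $X+\zeta I\succeq0$.

A set $\mathcal C$ of level-$j$ views *supports* its own members. Recursively, it supports a view of a higher level if it supports at least a $1-\alpha$ fraction of that view's children.

**Algorithm 2.** `Detect`$(o)$

1. For $q=1,\dots,Ms$, look for a solution of (1)–(3) with $Y=X+\zeta I\succeq0$.
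2. For each solution found, each $h\le j<2h$ and each $a\in\mathcal V_j$, form the *candidate* $\{b\in\mathcal V_j:Y_{ab}\ge Y_{aa}/2\}$.
3. Return a smallest candidate that supports $o$.

**Cleaning Phase:** Detection leaves a small constant relative error. The next routine passes from a set $\mathcal C\subseteq\mathcal V_j$ to a more accurate subset of $\mathcal V_{j-1}$. It discards views whose children are too concentrated, which stops forged views from sustaining one another.

**Algorithm 3.** `Clean`$(\mathcal C)$

1. Let $\mathcal B=\{b:\sum_{a\in\mathcal C}p_a(b)\ge1/2\}$.
2. For each integer $0\le t\le|\mathcal C|$, minimise $\|F-\mathbf 1\mathbf 1^{\top}/|\mathcal C|\|$ to accuracy $1/100$ over the $\mathcal C\times\mathcal B$ matrices with $0\le F(a,b)\le p_a(b)$ and $F(\mathcal C,\mathcal B)\ge t$. Keep the $F$ with the largest $t$ for which the value found is at most $1/50$.
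3. Let $\mathcal C'=\{a\in\mathcal C:F(a,\mathcal B)\ge19/20\}$.
4. Return $\{b:\sum_{a\in\mathcal C'}p_a(b)\ge1/2\}$.

**The Main Algorithm:** After `Gather`, every slot runs `Detect` and then applies `Clean` $h$ times. It lists the records that label the roots of at least $M/2$ views in the resulting set. If some step has no valid answer, its list is empty. Node $u$ outputs the set $A_u$ of records listed by more than half of its slots.

## 3 Analysis of the Algorithm

Fix a cluster $S$ as in Theorem 1 and an execution. Let
$$\Omega=S\times\Sigma,\qquad N=M|S|,\qquad\xi=4m\varepsilon=O(1/(\beta\Upsilon)).$$
By the choice of $C$, we may assume that $\xi$ is smaller than any constant we need. Let $\mathcal H_j=\{a_j(x):x\in\Omega\}$ be the set of true level-$j$ views. Their root labels differ, so $|\mathcal H_j|=N$. Subsections 3.1–3.3 treat the three phases, and Subsection 3.4 combines them.

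### 3.1 Analysis of the Gathering Phase

The *killed matrix* of a move is the $S\times S$ matrix whose $(u,v)$ entry is the fraction of the cloud of $u$ that reaches the cloud of $v$ without leaving $S$. Performing moves on separate registers multiplies their killed matrices.

**Lemma 5.** *The killed matrix $Q$ of a segment is symmetric and positive semidefinite, and its second largest eigenvalue is at most $1/D$.*

*Proof.* Let $T_i$ be the partial permutation matrix of $\rho_i$, restricted to routes inside $S$. By induction it is symmetric, since the hop and the middle local step are involutions. The killed matrix of $\rho_i$ is the symmetric matrix $P_i=U^{\top}T_iU$, where $U$ embeds $\mathbb R^S$ isometrically as the functions constant on clouds.

Put $\mu=1/(2i_0)$. The average of the permutations used in $\rho_{i+1}$ equals $(1-\mu)J+\mu E$ for some $E$ with $\|E\|\le1$. Hence $P_{i+1}=(1-\mu)P_i^2+\mu E'$ with $\|E'\|\le1$. If the second singular value of $P_i$ is at most $1-1/t$ with $t\ge1$, then that of $P_{i+1}$ is at most
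$$1-(1-\mu)\frac{2t-1}{t^2}\le1-\frac{2(1-\mu)}{t+1}.$$
For $P_0=I-\mathcal L_S/2$ we can take $t=2/\lambda$. By induction, for $P_i$ we can take $t=(1-\mu)^{-i}(2^{1-i}/\lambda+1)$, which is at most $4$ at $i=i_0$. Finally, $Q=P_{i_0}^{4\log D}$ and $(3/4)^4<1/2$. □

**Lemma 6.** *Let $P$ be an $S\times S$ matrix with $0\preceq P\preceq I$ and second largest eigenvalue at most $\omega\le1/4$. Put $g=P\mathbf 1$ and $\tau=\langle\mathbf 1,g\rangle$. If $\tau\ge|S|/2$, then $\|P-gg^{\top}/\tau\|\le9\omega$.*

*Proof.* Let $\psi$ be a top unit eigenvector. From $\tau\le\langle\psi,\mathbf 1\rangle^2+\omega|S|$ we get $\langle\psi,\mathbf 1\rangle^2\ge|S|/4$. For a unit vector $f$,
$$f^{\top}(P-gg^{\top}/\tau)f=\min_t\,(f-t\mathbf 1)^{\top}P(f-t\mathbf 1)\ge0.$$
Choosing $t$ so that $f-t\mathbf 1\perp\psi$ gives $\|f-t\mathbf 1\|\le3$. So the minimum is at most $9\omega$. □

An edge incident to $S$ *fails* in a hop if it lies in $\partial S$ or is corrupted in more than a quarter of the rounds of that hop. At most $4\varepsilon d|S|$ edges fail in each hop, and all other edges incident to $S$ deliver correctly.

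At level $j$ a slot $x\in\Omega$ has $\kappa\Delta$ *links*, one for each child of its view. If $\pi_r(x)=(v,w)$, then link $(r,i)$ *leads to* $(v,g_iw)$. It is *intact* if its bundle crosses no failing edge. An intact link to $y$ has $y\in\Omega$ and delivers $a_{j-1}(y)$. Let $Z_j(x,y)$ be the fraction of the links of $x$ that are intact and lead to $y$.

**Lemma 7.** *The following statements hold.*

1. *All row and column sums of $Z_j$ are at most $1$, and $Z_j(\Omega,\Omega)\ge(1-\xi)N$.*
2. *$\|Z_j-J\|\le\gamma$.*
3. *Let $W_{3h},\dots,W_L\subseteq\Omega$ satisfy $Z_j(x,W_{j-1})\ge\delta$ for all $j>3h$ and $x\in W_j$. If $|W_{3h}|\le N/D$, then $W_L=\emptyset$.*

*Proof.* Let $R_r$ be the partial permutation matrix of $\pi_r$, restricted to routes inside $S$. Let $\Pi$ average over clouds, and let $H$ average the permutations $g_i$ inside each cloud, so that $\|H-\Pi\|\le2/\sqrt\Delta$. Entrywise,
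$$0\le Z_j\le Z\triangleq\frac1\kappa\sum_rR_rH.$$

*Statement 1.* The matrix $Z$ has row and column sums at most $1$. An edge carries $M/d$ bundles in a hop. So for each $r$, at most $m\cdot4\varepsilon d|S|\cdot M/d=\xi N$ bundles cross a failing edge. The same count shows that $g=Q\mathbf 1\in[0,1]^S$ has $\langle\mathbf 1,g\rangle\ge(1-\xi)|S|$, so Lemma 6 applies to $Q$.

*Statement 2.* For $f\in\mathbb R^S$, let $\tilde f(u,w)=f(u)$. The segments use separate registers, so for $r<r'$
$$\langle R_r\tilde f,R_{r'}\tilde f\rangle=M\sum_{u\in S}(Q^r\mathbf 1)(u)\,f(u)\,(Q^{r'-r}f)(u).\tag{4}$$
If $f\perp\mathbf 1$, then $|\langle g,f\rangle|\le\|g-\mathbf 1\|\|f\|\le\sqrt{\xi|S|}\,\|f\|$. Lemma 6 then gives $\|Qf\|\le(9/D+2\sqrt\xi)\|f\|$. By (4),
$$\Big\|\frac1\kappa\sum_rR_r\tilde f\Big\|^2\le\big(1/\kappa+9/D+2\sqrt\xi\big)\|\tilde f\|^2.$$
Also $\|Z\mathbf 1-\mathbf 1\|^2\le\xi N$. Therefore
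$$\|Z-J\|\le\gamma_0\triangleq\big(1/\kappa+9/D+2\sqrt\xi\big)^{1/2}+2/\sqrt\kappa+\sqrt\xi.$$

The nonnegative matrix $Z-Z_j$ has total mass at most $\xi N$. Its rows of sum at most $\sqrt\xi$ form a matrix of norm at most $\xi^{1/4}$, by the Schur test. There are at most $\sqrt\xi N$ other rows. They are dominated by the same rows of $Z$, which form a matrix of norm at most $\gamma_0+\xi^{1/4}$. Thus $\|Z_j-J\|\le2\gamma_0+2\xi^{1/4}\le\gamma$.

*Statement 3.* Let $j>3h$ and $|W|\le N/D$. We claim that at most $(C_1/D)|W|$ slots $x$ have $Z(x,W)\ge\delta$. Applying the claim $\ell$ times gives $|W_L|\le1/D<1$.

Call a slot *deviant* if $H\mathbf 1_W$ exceeds $\Pi\mathbf 1_W$ there by at least $\delta/4$. There are at most $64|W|/(\delta^2D)$ deviant slots. Let $A$ be the set of nodes whose cloud has at least $\delta M/4$ slots in $W$. Then $M|A|\le4|W|/\delta$, and so $|A|/|S|\le4/(\delta D)$.

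Consider the slots $\pi_r(x)$ that $x$ reaches without leaving $S$. If none is deviant and at most one lies in a cloud of $A$, then $Z(x,W)\le1/\kappa+\delta/2<\delta$. For fixed $r<r'$, equation (4) and Lemma 6 bound the number of $x$ that reach clouds of $A$ at both $r$ and $r'$ by
$$M\,\mathbf 1_A^{\top}Q\mathbf 1_A\le M|A|\Big(\frac{2|A|}{|S|}+\frac9D\Big)\le\frac{68|W|}{\delta^2D}.$$
So at most $(64\kappa+34\kappa^2)|W|/(\delta^2D)\le(C_1/D)|W|$ slots have $Z(x,W)\ge\delta$. □

Statement 2 implies, for every $W\subseteq\Omega$ and $\theta>0$,
$$\big|\{x:Z_j(x,W)\ge|W|/N+\theta\}\big|\le(\gamma/\theta)^2|W|,\tag{5}$$
and the same holds for the transpose of $Z_j$. We define the *good* slots of each level by
$$K_0=\Omega,\qquad K_j=\{x\in\Omega:Z_j(x,K_{j-1})\ge1-\delta\}.$$
These sets may change with $j$, as the corrupted edges do.

**Lemma 8.** *For every $j$, we have $|\Omega\setminus K_j|\le4\xi N/\delta$.*

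*Proof.* We use induction on $j$. Let $W=\Omega\setminus K_{j-1}$, so that $|W|\le4\xi N/\delta\le\delta N/4$. A slot outside $K_j$ either has row sum below $1-\delta/2$ or has $Z_j(x,W)>\delta/2$. There are at most $2\xi N/\delta$ slots of the first kind. By (5), there are at most $(4\gamma/\delta)^2|W|\le|W|/2$ of the second. □

### 3.2 Analysis of the Detection Phase

In this subsection and the next, $o=a_L(x_0)$ for a slot $x_0\in K_L$. We first show that support tests whether a set contains most of the true views.

**Lemma 9.** *Let $\mathcal C$ be a set of level-$j$ views, where $j\le2h$. If $|\mathcal H_j\setminus\mathcal C|\le\alpha N/4$, then $\mathcal C$ supports $o$. If $|\mathcal H_j\setminus\mathcal C|\ge3\alpha N$, then it does not.*

*Proof.* In the first case, for $i\ge j$ let $W_i$ be the set of $x\in K_i$ for which $a_i(x)$ is not supported. Then $|W_j|\le\alpha N/4$. For $i>j$, every $x\in W_i$ has $Z_i(x,W_{i-1})\ge\alpha-\delta\ge\alpha/2$.

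In the second case, let $W_i$ be the set of $x\in K_i$ for which $a_i(x)$ is supported. Then $|W_j|\le(1-3\alpha)N$. For $i>j$, every $x\in W_i$ has $Z_i(x,W_{i-1})\ge1-2\alpha$.

In both cases, (5) with $\theta=\alpha/4$ gives $|W_i|\le|W_{i-1}|/2$ by induction. Hence $|W_{3h}|\le2^{-h}N\le N/D$. By Lemma 7(3), $x_0\notin W_L$. □

**Lemma 10.** *Some candidate $\mathcal C$, of some level $j$, satisfies $|\mathcal C\triangle\mathcal H_j|\le\alpha N/4$. Consequently, the output of `Detect` differs from the set of true views of its level in at most $7\alpha N$ elements.*

*Proof.* Take $q=N$. Let $\chi$ be the indicator vector of the views $a_j(x)$, with $x\in K_j$, that occur in $o$. Then $\chi\chi^{\top}$ satisfies (1)–(3), so the algorithm finds a solution $X$. Write $Y_{ab}=\langle z_a,z_b\rangle$. Set $z^j(x)=z_{a_j(x)}$ if $x\in K_j$ and $a_j(x)$ occurs in $o$, and $z^j(x)=0$ otherwise. Let
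$$\nu_j^2=\|z^j\|^2=\sum_{x\in\Omega}\|z^j(x)\|^2\le2N.$$

*The true views have substantial weight.* Let $W_j$ be the set of $x\in K_j$ whose view $a=a_j(x)$ occurs in $o$ and has $X_{aa}\ge2^{j-L}$. By (1) and (3), at least a $1-2\delta$ fraction of the children $b$ of such a view have $X_{bb}\ge X_{ab}\ge X_{aa}/2$. Hence $Z_j(x,W_{j-1})\ge1-3\delta$. Since $x_0\in W_L$, Lemma 7(3) gives $|W_{3h}|>N/D$. Therefore
$$\nu_{3h}^2\ge2^{-\ell}N/D.\tag{6}$$

*Their weight cannot drop quickly.* Let $x\in K_j$, and suppose that $a=a_j(x)$ occurs in $o$. The links that are not intact, or that lead outside $K_{j-1}$, contribute at most $\delta X_{aa}$ to the left side of (3). Summing over $x$ gives
$$\nu_j\|Z_jz^{j-1}\|\ge\langle z^j,Z_jz^{j-1}\rangle\ge(1-2\delta)\nu_j^2-\zeta N.$$
If $\nu_j^2\ge2^{-L}N/D$, then $\zeta N\le\delta\nu_j^2$, and so
$$\nu_{j-1}\ge\|Z_jz^{j-1}\|\ge(1-3\delta)\nu_j.\tag{7}$$
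As $(1-3\delta)^2\ge1/2$, downward induction from (6) proves (7) for all $1\le j\le3h$.

*At some level their vectors are nearly equal.* Suppose that $\nu_j>e^{5\delta}\nu_{j+1}$ for all $h\le j<2h$. By (7), $\nu_{2h}\ge e^{-4\delta h}\nu_{3h}$. Then (6) and the choice of $h$ give $\nu_h^2>e^{2\delta h}2^{-\ell}N/D\ge2N$, a contradiction.

So some $j$ in this range has $\nu_{j+1}\ge e^{-5\delta}\nu_j$, and (7) gives $\|Z_{j+1}z^j\|\ge(1-8\delta)\nu_j$. By Lemma 7(2), $\|Jz^j\|\ge(1-9\delta)\nu_j$. Squaring, we obtain
$$\sum_{x,y\in\Omega}\langle z^j(x),z^j(y)\rangle\ge(1-18\delta)N\sum_{x\in\Omega}\|z^j(x)\|^2.$$

*Rounding.* By averaging, there is $a\in\mathcal V_j$ for which $f(b)=Y_{ab}/Y_{aa}$ sums to at least $(1-18\delta)N$ over $\mathcal H_j\cap\mathcal V_j$. Regard $f$ as zero outside $\mathcal V_j$. By (1) and (2), it takes values in $[0,1]$ and has total sum at most $N$. Hence $\|f-\mathbf 1_{\mathcal H_j}\|_1\le36\delta N$. The candidate $\{f\ge1/2\}$ therefore has error at most $72\delta N\le\alpha N/4$.

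By Lemma 9 this candidate supports $o$, so the output has size at most $(1+\alpha/4)N$. By the same lemma, the output misses fewer than $3\alpha N$ true views. Its error is thus at most $7\alpha N$. □

### 3.3 Analysis of the Cleaning Phase

**Lemma 11.** *Let $j\ge1$ and $\mathcal C\subseteq\mathcal V_j$. Suppose that $|\mathcal C\triangle\mathcal H_j|\le e$, where $\max\{2,100\xi N\}\le e\le7\alpha N$. Then the output of `Clean`$(\mathcal C)$ differs from $\mathcal H_{j-1}$ in at most $e/2$ elements.*

*Proof.* We identify true views with their slots, so that $p_x(y)\ge Z_j(x,y)$. Let $U\subseteq\Omega$ with $|U|\le41e\le N/8$. At most $4\xi N$ columns of $Z_j$ have sum below $3/4$. By (5), at most $64\gamma^2|U|$ columns receive $1/4$ or more from $U$. Hence
$$\big|\{y\in\Omega:Z_j(\Omega\setminus U,y)<1/2\}\big|\le4\xi N+64\gamma^2|U|\le e/20.\tag{8}$$
In particular $|\mathcal H_{j-1}\setminus\mathcal B|\le e/20$. The true views put total weight at most $\xi N$ outside $\mathcal H_{j-1}$, so $|\mathcal B\setminus\mathcal H_{j-1}|\le2(e+\xi N)\le3e$.

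Let $F^*$ equal $Z_j$ on $(\mathcal C\cap\mathcal H_j)\times(\mathcal B\cap\mathcal H_{j-1})$ and zero on the rest of $\mathcal C\times\mathcal B$. Its total mass is at least $|\mathcal C|-e-\xi N-e/20\ge|\mathcal C|-1.06e$. It is within $\gamma$ in norm of the same restriction of $J$. That restriction is within $O(\sqrt{e/N})$ of $\mathbf 1\mathbf 1^{\top}/|\mathcal C|$ in Frobenius norm. Since $\alpha$ is small, $F^*$ has objective value at most $1/100$.

It follows that the matrix $F$ kept by the algorithm has mass at least $|\mathcal C|-2e$. Thus $|\mathcal C\setminus\mathcal C'|\le40e$. By (8) with $U=\mathcal H_j\setminus\mathcal C'$, the output misses at most $e/20$ true views.

Now let $\mathcal X=\mathcal C'\setminus\mathcal H_j$, and let $\mathcal Y$ be the part of the output outside $\mathcal H_{j-1}$. We have $|\mathcal X|\le e$ and $|\mathcal Y|\le3e$, so
$$F(\mathcal X,\mathcal Y)\le\frac{\sqrt3\,e}{50}+\frac{3e^2}{|\mathcal C|}\le\frac e{20}.$$
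Each $a\in\mathcal C'$ has $p_a(\mathcal Y)\le F(a,\mathcal Y)+1/20$. Consequently
$$\frac{|\mathcal Y|}2\le\sum_{a\in\mathcal C'}p_a(\mathcal Y)\le\xi N+\frac e{20}+\frac e{20}\le0.11e.$$
The total error is at most $0.27e$. □

### 3.4 Proof of the Main Result

*Proof (of Theorem 1).*

**Number of Rounds.** A view has $O(\kappa^{6h}(\kappa D)^\ell)$ labels. By the minimality of $\ell$, we have $D^\ell\le MsDC_1^\ell$ and $\ell\le1+2\log(Ms)/\log D$. Hence $L$ times the number of labels is at most
$$Ms\cdot D^{O(1)}2^{O(\ell)}\le D^{O(1)}(Ms)^{1+O(1/\log D)},$$
where the implied constants do not depend on $C_0$. For large $C_0$, the last exponent is at most $1+\beta$.

Each level has at most $\kappa m$ hops. In each hop an edge carries at most $MD$ views, and a label has $O(\log n+\log M)$ bits. This gives $\Gamma^{O(1/\beta)}s^{1+\beta}$ rounds. By (T1)–(T3), the local computation is polynomial in this number and in $\log n$.

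**Clustering Guarantee.** By Lemmas 10 and 11, every slot in $K_L$ ends with a set of views whose error is at most
$$e=\max\{2,\ 100\xi N,\ 7\alpha2^{-h}N\}.$$
Each missing or false record in its list accounts for at least $M/2$ of these errors. So the list has at most $2e/M$ errors, and none if $e=2$. In all cases it has $O(\xi+2^{-h})|S|$ errors. Moreover, $2^{-h}\le2^{-\ell}\le s^{-1/\log D}\le s^{-c\beta}$.

By Lemma 8, all but $16\xi|S|/\delta$ nodes $u\in S$ have at least $3M/4$ slots in $K_L$. For such a node, every error in $A_u$ is shared by at least $M/4$ of these slots. Hence $A_u$ also has $O(\xi+s^{-c\beta})|S|$ errors. As $\xi=O(1/(\beta\Upsilon))$, the theorem follows. □

## 4 Trading Rounds against Corruption

### 4.1 Large Gaps

When $\Upsilon$ is at least logarithmic, plain diffusion survives, and we can hash the $n$ processes of [15] into few coordinates.

*Proof (of Theorem 2).* Let $T=\lceil20\ln n/\lambda\rceil$ and $B=\max\{1,\lceil(10^5\varepsilon T/\eta)^2s\rceil\}$. The assumption on $\Upsilon$ gives $B\le s$.

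Every node $u$ starts with a vector $x_u^0$ made of $R=\Theta(\log n)$ blocks of $B$ coordinates. In each block, independently, one uniformly random coordinate equals $\pm1/R$ with a random sign, and the others are zero.

In each of $T$ steps, the nodes exchange their vectors using (T2). A received vector of $\ell_1$-norm above $1$ is replaced by zero. Each node then sets $x_u\leftarrow x_u/2+\sum_{v\sim u}\hat x_v/(2d)$, where $\hat x_v$ is the vector received from $v$. It rounds every coordinate towards zero to a multiple of $n^{-6}$. This takes $O(TRB)$ rounds, as claimed.

The final vectors are the labels. Put $\theta=\sqrt{B/s}/256$. The test accepts if $\|x_u-x_v\|_1\le\theta/2$.

*Labels concentrate.* Let $\mu_S$ be the mean of $x_u^0$ over a cluster $S$, and let $P=I-\mathcal L_S/2$. In the norm $\sum_{u\in S}\|x_u\|_1$, the matrix $P$ is a contraction, and the failing edges of one step cause an error of at most $8\varepsilon|S|$.

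Apply Lemma 6 to the $T$-th power of $P$. Here $\omega\le n^{-10}$ and $|S|-\tau\le\varepsilon T|S|/2$. Since $g\in[0,1]^S$, comparison with $gg^{\top}/|S|$ shows that the absolute values of the entries of $gg^{\top}/\tau-J$ sum to at most $3(|S|-\tau)$. So the average of $\|x_u-\mu_S\|_1$ over $S$ is at most $10\varepsilon T+n^{-2}$. By Markov's inequality, all but $\eta|S|$ nodes have $\|x_u-\mu_S\|_1<\theta/4$.

*Means are separated.* Consider one block, rescaled by $R$, and let $\mu,\mu'$ be its means over disjoint clusters $S,S'$. Put $t=|S|/B$ and $y=\min\{1,t^{-1/2}\}\ge\sqrt{B/s}$. A coordinate $W$ of $|S|\mu$ has $\mathbb EW^2=t$ and $\mathbb EW^4\le t+3t^2$. By Hölder's inequality $\mathbb E|W|\ge t/\sqrt{1+3t}$, and so $\mathbb E\|\mu\|_1\ge y/2$.

Since $\|\mu\|_1^2\le\min\{1,B\|\mu\|^2\}$, we also have $\mathbb E\|\mu\|_1^2\le y^2$. By the Paley–Zygmund inequality, $\|\mu\|_1\ge y/4$ with probability at least $1/16$. The vector $\mu'$ is symmetric and independent of $\mu$, so $\|\mu-\mu'\|_1\ge y/4$ with probability at least $1/32$.

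By the Chernoff bound this happens in at least $R/64$ blocks, except with probability $n^{-3}$. In that case $\|\mu_S-\mu_{S'}\|_1\ge\theta$. This event does not depend on the adversary, and a union bound over pairs of clusters completes the proof. □

### 4.2 The Lower Bound

A node that receives few bits has a label that fits many possible clusters. The adversary can make a second cluster imitate one of them.

*Proof (of Theorem 3).* Give all copies the same port numbering. Let the *seed* of a node consist of its random bits and an independent uniform identifier from $[n^3]$. The identifiers are distinct with probability at least $1-1/n$.

In $T$ rounds a node can receive at most $2^b$ different transcripts, where $b=O(dT\log n)$. Let $\Delta=\lfloor\varepsilon s\rfloor$, and suppose that $b\le\Delta^2/s-10$. We derive a contradiction.

Single out one copy $S_0$, which the adversary leaves alone, and assign a different copy $S_u$ to each $u\in S_0$. Call $u$ *central* if the test accepts its label paired with those of at least $0.8s$ nodes of $S_0$. By correctness without corruption, at least $0.9s$ nodes are central with probability at least $0.9-1/n$.

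Fix $u$ and its seed. For a transcript $y$, let $A_y$ be the set of seed assignments to the other $s-1$ nodes of $S_0$ under which $u$ receives $y$ and is central. The sets $A_y$ of measure below $2^{-b}/100$ have total measure at most $1/100$. For any other $y$, fact (T4) shows that the corresponding $s-1$ seeds of $S_u$ are at distance less than $\Delta$ from $A_y$, except with probability
$$100\cdot2^be^{-\Delta^2/s}\le1/100.$$

Call $u$ *imitable* if this distance condition holds for the transcript that $u$ actually receives. A node is central but not imitable with probability at most $1/50$. By Markov's inequality, at least $0.8s$ nodes are imitable with probability at least $0.7-1/n$.

Let $u$ be imitable. By changing at most $\Delta$ seeds of $S_u$, including the one at the position of $u$, we obtain an uncorrupted execution in which that position has the label of $u$ and is central. The adversary simulates these changes by corrupting the at most $\Delta d\le\varepsilon ds$ edges at the changed nodes. All other nodes of $S_u$ behave as in the simulated execution. So the test accepts $u$ paired with at least $0.8s-\Delta\ge0.7s$ nodes of $S_u$.

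These nodes cannot all be discarded, so $u$ must be. Hence the algorithm fails with probability at least $0.7-1/n$, while it may fail with probability at most $0.1+1/n$. We conclude that $b>\Delta^2/s-10=\Omega(\varepsilon^2s)$. □

*Proof (of Corollary 4).* If Theorem 2 applies, use it. Otherwise $\varepsilon=\Omega(1/\log n)$, and so $\varepsilon^2s=s^{1-o(1)}$. Theorem 1 with $\beta=\max\{\sqrt\varepsilon,1/\sqrt{\log s}\}$ then has relative error $o(1)$ and takes $s^{1+o(1)}$ rounds. Optimality follows from Theorem 3. □

*Remark 12.* The argument of Santoro and Widmayer [21] explains why we do not ask for equal labels. Suppose that a deterministic algorithm with a bounded number of rounds always gives a common label to nine tenths of a component with $s\ge10$ nodes, despite $d$ corrupted edges per round.

Take two configurations, reachable after the same round, that differ at one node $u$. We claim that without further corruption they lead to the same majority label. This is clear after the last round. Before that, replacing the messages of $u$ one at a time joins their two successors by a chain of reachable configurations in which neighbours differ at one node. Backward induction proves the claim.

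The majority label therefore does not depend on the identifiers, and two copies of the component receive the same label.
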